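# HOW MUCH OF THE SAMPLE CAN BE DELETED WHEN CROSS-VALIDATING A NOT TOO SMOOTH DENSITY?

Claude

*Autonomous unpublished manuscript*

Key Words and Phrases: Kernel density estimation, cross-validation, thinning, sequential design, lower bounds

AMS 2020 Subject Classifications: Primary 62G07, Secondary 62G20, 62L05

## ABSTRACT

Pre-smoothed cross-validation keeps each validation point with a probability that depends on its position. This paper determines how many points must be kept if the bandwidth for a sample of size $n$ is chosen from the kept points alone and is to minimize mean integrated square error asymptotically. The density is bounded and supported in $[0,1]$. The kernel is bounded, symmetric, compactly supported and of order $k$, and its Fourier transform equals 1 only at the origin. Consider the densities whose integrated squared bias is of larger order than $h^{2\beta}$, where $0<\beta\le k$. For this class, the necessary and sufficient expected number of kept points has order $n^{2\beta/(2\beta+1)}(\log n)^2$ if the retention probabilities are drawn at random in advance. The order is $n^{2\beta/(2\beta+1)}\log n$ if they are chosen sequentially, and $n^{(4\beta+1)/(4\beta+2)}$ if they are nonrandom. Below these thresholds, every selector loses an unbounded factor at some fixed density of the class.

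## 1. INTRODUCTION

Let $\mathcal F$ be the class of bounded densities supported in $[0,1]$, and let $X_1,\dots,X_n$ be a sample from $f\in\mathcal F$. For a kernel $K$ and a bandwidth $h>0$, write $K_h(x)=h^{-1}K(x/h)$ and

$$\hat f_n(x,h)=\frac1n\sum_{j=1}^nK_h(x-X_j).$$

With $\|\cdot\|$ the norm of $L^2(\mathbb R)$, put

$$M(h)=E\|\hat f_n(\cdot,h)-f\|^2,\qquad R_n=\inf_{h>0}M(h),\qquad s_f(h)=\|K_h*f-f\|^2 .$$

A data-driven bandwidth $\hat h$ is called *asymptotically optimal* at $f$ if $M(\hat h)/R_n\to1$ in probability.

Marron (1982) proposed a form of likelihood cross-validation in which the sample is split to save computation, and a validation point at $y$ is kept with probability $q(y)$. For a kernel of order $k$ and a weighted error criterion, he obtained optimality without knowledge of the smoothness of $f$. The main restriction was that $f$ be "not too smooth", in the sense that $h^{-k}s_f(h)\to\infty$.

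When all the data are used, that restriction is avoidable. Stone (1984) proved, under mild conditions on the kernel, that least squares cross-validation is optimal at every bounded density. Selectors based on small subsamples were developed by Marron (1987), Hall and Robinson (2009), and Barreiro-Ures, Cao, Francisco-Fernández and Hart (2021). They convert a bandwidth for size $m$ into one for size $n$ by the factor $(m/n)^{1/5}$, and so presuppose the smoothness of $f$. The lower bounds of Hall and Marron (1991) concern selectors that see the whole sample.

The question studied here is how far deletion by position can be taken without giving up smoothness independence. The selector may use any retention probabilities and any criterion, but it sees only the points that it keeps. For the kernels of section 4, the number of points required is found up to a constant factor, over each class defined by a condition of Marron's type. For a second order kernel, optimality at every $f\in\mathcal F$ has threshold

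$$n^{9/10},\qquad n^{4/5}(\log n)^2,\qquad n^{4/5}\log n,$$

according as the retention probabilities are nonrandom, randomized in advance, or sequential.

The first threshold is included as a benchmark. It comes from the familiar calculations for $L^2$ testing and quadratic functionals; see Ingster (1987) and Bickel and Ritov (1988). The other two are the main results, and two ideas behind them come from other subjects.

One idea is to estimate a sum by giving its terms random precisions. This is the precision sampling of Andoni, Krauthgamer and Onak (2011), who give upper and lower bounds with a logarithmic factor when each term is reported within a prescribed error. The other is that sequential sampling saves a logarithmic factor in the search for a rare alternative; see Malloy, Tang and Nowak (2012) and Jamieson, Haas and Recht (2016). In the present problem the terms are signed, noisy quadratic functionals of an unknown density, and all bandwidths must be compared without losing a further logarithm.

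Section 2 motivates the thresholds. Section 3 defines the deletion plans and constructs the selector. Section 4 gives the assumptions on $K$ and some facts about $s_f$. The theorems are stated in section 5 and discussed in section 6. Sections 7 to 9 contain the proofs.

## 2. WHY ORDINARY SUBSAMPLING IS WASTEFUL

This section is informal and is not used in the proofs.

Suppose that $R_n$ is about $r$, and divide $[0,1]$ into cells of length $h=1/(nr)$. In a proportion $\pi$ of the cells, add to $f$ an oscillation of height $(r/\pi)^{1/2}$. Whatever $\pi$ is, this changes $s_f(h)$ by about $r$, so an optimal selector has to notice it.

If $m$ points are spread evenly over the cells, a chi-square statistic notices the change when $mr$ exceeds $h^{-1/2}$. This requires $m>(n/r)^{1/2}$. It is cheaper to choose about $1/\pi$ cells at random and to keep $\pi/r$ points in each, for a total of $1/r$.

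However, $\pi$ is unknown and has about $\log n$ possible orders of magnitude. Also, avoiding false alarms among $1/\pi$ cells costs a factor $\log(1/\pi)$, unless unpromising cells can be abandoned early. This suggests $r^{-1}(\log n)^2$ points for a plan drawn in advance and $r^{-1}\log n$ for a sequential one.

## 3. THINNED CROSS-VALIDATION

Let $W$ be an auxiliary random element, independent of the data. A *plan* specifies measurable functions $q_1,\dots,q_n:[0,1]\to[0,1]$. At step $j$, the index $j$ is put into a set $A$ with conditional probability $q_j(X_j)$. The record $O_j$ is $X_j$ if $j\in A$, and is blank otherwise. The bandwidth $\hat h$ is a function of $W,O_1,\dots,O_n$. The plan is called

- *fixed* if the $q_j$ are nonrandom;
- *randomized* if they are functions of $W$;
- *sequential* if $q_j$ is a function of $W,O_1,\dots,O_{j-1}$.

It has *budget* $m$ if $E_f\#(A)\le m$ for every $f\in\mathcal F$.

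The rest of this section constructs the plans that attain the thresholds. Let $\tau_1<\tau_2<\cdots$ be the arrival times of a unit rate Poisson process, included in $W$. If the sample is extended indefinitely, the pairs $(\tau_j,X_j)$ form a Poisson process with intensity $dt\,f(x)\,dx$. Only times $t\le n/2$ will be used.

**Scores.** The basic task is to estimate $s_f(h)-s_f(h')$, where $1/n\le h\le1$ and $h/64\le h'<h$. Let $I_i=[ih,(i+1)h)$ run over the cells that meet $[-h,1+h]$, and let $J_i=[(i-1)h,(i+2)h)$. Put

$$D=K_{h'}-K_h,\qquad \Gamma g=2g-K_h*g-K_{h'}*g .$$

A *batch* of length $w$ for cell $i$ consists of the $X_j\in J_i$ that arrive during a given time interval of length $w$. A batch with $N$ points yields the function

$$\hat u(x)=1_{I_i}(x)\,\frac1w\sum_{X\in\text{batch}}D(x-X).$$

The batch is a *success* if

$$w^2\|\hat u\|^2>800\,N\|D\|^2, \tag{3.1}$$

and is a failure otherwise. Two successive batches of length $w$ give the cross-validation *score*

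$$Z=\frac1w\sum_{Y\in\text{second batch}}(\Gamma\hat u)(Y), \tag{3.2}$$

where $\hat u$ comes from the first batch.

**Tests.** Let $\lambda=\lceil5\log n\rceil$. A *test* examines up to $\lambda$ successive batches of equal length. It stops, and is negative, as soon as the failures outnumber the successes. If this never happens, it is positive.

**Levels.** Given an accuracy $r\in[1/n,1]$, let $l^*$ be the largest nonnegative integer with $(2^{l^*}-1)(\lambda+2)/r\le n/4$. Then

$$2^{l^*}\le2nr,\qquad n2^{-l^*}\le8(\lambda+2)/r. \tag{3.3}$$

Divide time into consecutive levels $0,\dots,l^*$. Level $l<l^*$ consists of $\lambda+2$ intervals of length $w_l=2^l/r$. For each cell $i$, the first $\lambda$ intervals give a test and the last two give a score $Z_{il}$. Level $l^*$ consists of two intervals of length $n/8$, which give a score $Z_{il^*}$.

Let $\ell_i$ be the first level at which the test for cell $i$ is positive, with $\ell_i=l^*$ if there is none. Draw independent depths $L_i$ with $P[L_i\ge l]=2^{-l}$ for $l\ge0$. Estimate $s_f(h)-s_f(h')$ by

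$$\hat\Delta=\sum_iV_i,\qquad V_i=2^{\ell_i}\,1\{L_i\ge\ell_i\}\,Z_{i\ell_i}. \tag{3.4}$$

Only levels up to $L_i$ are needed to compute $V_i$. The randomized plan keeps all batches for cell $i$ at those levels. The sequential plan computes the same $V_i$ but keeps less. It enters level $l$ only if $l\le L_i$ and all earlier tests for the cell were negative. It keeps test batches only until the test stops, and it keeps score batches only at level $\ell_i$.

**The bandwidth.** For $n\ge3$ and a budget $0<m\le n$, define

$$\rho=\begin{cases}n/m^2&\text{for fixed plans},\\ (\log n)^2/m&\text{for randomized plans},\\ (\log n)/m&\text{for sequential plans}.\end{cases} \tag{3.5}$$

Let $\bar r=C_1\rho$, where $C_1\ge1$ is a sufficiently large constant. Note that $\bar r\ge1/n$. If $\bar r>1$, keep nothing and take $\hat h=1$. Otherwise use the grid

$$h_\nu=\frac{1}{n\bar r\,\nu^6},\qquad 1\le\nu\le\bar r^{-1/6}.$$

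For consecutive grid points, let $\hat\Delta_\nu$ be (3.4) with $h=h_\nu$, $h'=h_{\nu+1}$ and $r=\nu^2\bar r$. An observation is kept if any $\nu$ calls for it. Choose $\hat h$ on the grid to minimize

$$\hat M(h_\nu)=\frac{\|K\|^2}{nh_\nu}-\sum_{\mu<\nu}\hat\Delta_\mu . \tag{3.6}$$

The fixed plan keeps the first $\lfloor m\rfloor$ observations. It uses (3.6) with $\hat\Delta_\nu$ equal to the sum, over all cells, of the scores from the time intervals $(0,m/4]$ and $(m/4,m/2]$.

The data may run out. This happens if $\tau_{n+1}\le n/2$ or, for the fixed plan, if $\tau_{\lfloor m\rfloor+1}\le m/2$. In that case set $\hat h=1$.

## 4. THE KERNEL AND THE MEASURE OF SMOOTHNESS

Let $k\ge2$ be even and let $\kappa(t)=\int e^{itx}K(x)\,dx$. It is assumed throughout that:

(4.1) $K$ is bounded, symmetric and supported in $[-1,1]$, and $\int K=1$;

(4.2) $\int x^iK(x)\,dx=0$ for $0<i<k$, and $\int x^kK(x)\,dx\ne0$;

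(4.3) $\kappa(t)\ne1$ for $t\ne0$.

Every nonnegative kernel satisfying (4.1) qualifies, with $k=2$. If $\kappa_0$ is its transform, then $1-(1-\kappa_0)^{k/2}$ gives, after rescaling, an example of order $k$.

The letters $c,C$ denote positive constants depending only on $K$. In sections 8 and 9 they may also depend on $\beta$ and on the auxiliary functions fixed there. Write $F=\|f\|_\infty$.

Define $s_g$ for every $g\in L^2$ by the formula of section 1, and note that $s_g(h)^{1/2}$ is a seminorm in $g$. By (4.1)–(4.3), the function $\Psi(t)=(1-\kappa(t))^2$ lies between two positive multiples of $\min(1,|t|^{2k})$. Hence, with $\varphi_g$ the Fourier transform of $g$,

$$c\,\omega_g(h)\le s_g(h)\le C\omega_g(h),\qquad \omega_g(h)=\frac1{2\pi}\int\min(1,|ht|^{2k})\,|\varphi_g(t)|^2dt. \tag{4.4}$$

In particular,

$$s_g(h')\le Cs_g(h)\quad(h'\le h),\qquad s_g(h)\le C\min\{\|g\|^2,\ h^{2k}\|g^{(k)}\|^2\}. \tag{4.5}$$

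Put

$$M^*(h)=\frac{\|K\|^2}{nh}+s_f(h),\qquad R^*=\inf_hM^*(h).$$

For $f\in\mathcal F$ one has $|\varphi_f|\ge1/2$ on $[-1,1]$. So $s_f(h)\ge c\min(1,h^{2k})$, and

$$R^*\ge c\,n^{-2k/(2k+1)}. \tag{4.6}$$

Also $0\le M^*(h)-M(h)=n^{-1}\|K_h*f\|^2\le CF/n$. Thus $M(h)/M^*(h)\to1$ uniformly in $h$, and $M^*,R^*$ may replace $M,R_n$ in all the proofs. For fixed $f$, $R^*\to0$.

**Lemma 1:** For each $\epsilon>0$ there are $\eta,B>0$, depending only on $\epsilon$ and $K$, such that:

(a) $M^*(h')\le(1+\epsilon)M^*(h)$ whenever $|h'/h-1|\le\eta$;

(b) some $h\le B/(nR^*)$ has $M^*(h)\le(1+\epsilon)R^*$.

*Proof.* The function $\log\Psi(e^x)$ is continuous and tends to 0 as $x\to\infty$. Its difference from $2kx$ has a finite limit as $x\to-\infty$. It is therefore uniformly continuous, which gives (a).

For (b), let $\epsilon<1/2$. Choose $U\ge1$ so that $|\Psi(t)-1|\le\epsilon$ for $|t|\ge U$, and $\Psi(t)\le1$ for $|t|\le1/U$. Take an integer $J\ge\sup\Psi/\epsilon$ and a large number $b>U^2$, and put $h^{(j)}=b^j/(nR^*)$.

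Let $h^*$ satisfy $M^*(h^*)\le(1+\epsilon)R^*$. If $h^*\le h^{(J+1)}$ there is nothing to prove, so suppose otherwise. For $j\le J$ and $|h^*t|\le U$,

$$\Psi(h^{(j)}t)\le C(U/b)^{2k}\min(1,|h^*t|^{2k})\le\Psi(h^*t)$$

when $b$ is large. For $|h^*t|>U$, note that $\Psi(h^*t)\ge1-\epsilon$ and that at most one $j$ has $1/U<|h^{(j)}t|<U$. In both cases,

$$\frac1J\sum_{j=1}^J\Psi(h^{(j)}t)\le\frac{1+2\epsilon}{1-\epsilon}\Psi(h^*t).$$

Integration against $|\varphi_f|^2$ shows that some $j\le J$ has $s_f(h^{(j)})\le(1+6\epsilon)s_f(h^*)$. Finally, $\|K\|^2/(nh^{(j)})\le\|K\|^2R^*/b\le\epsilon R^*$ for large $b$. Since $\epsilon$ is arbitrary, (b) follows. ∎

## 5. OPTIMALITY THEOREMS

Assumptions (4.1)–(4.3) are in force. For $0<\beta\le k$, let

$$\mathcal F_\beta=\{f\in\mathcal F:\ h^{-2\beta}s_f(h)\to\infty\text{ as }h\to0\}.$$

The case $\beta=k/2$ is Marron's condition with unit weight. Put $r_n=n^{-2\beta/(2\beta+1)}$ and

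$$T_n=\begin{cases}(n/r_n)^{1/2}&\text{for fixed plans},\\ r_n^{-1}(\log n)^2&\text{for randomized plans},\\ r_n^{-1}\log n&\text{for sequential plans}.\end{cases}$$

**Theorem 1:** Fix $0<\beta\le k$ and one of the three types of plan. There are plans of that type, with budgets $m_n$, whose bandwidth is asymptotically optimal at every $f\in\mathcal F_\beta$, if and only if

$$\liminf_{n\to\infty}m_n/T_n>0.$$

Each direction holds in a stronger form. The selector needs no knowledge of $\beta$, and below the threshold even the optimal rate is lost.

**Theorem 2:** Let $0<m_n\le n$, and let $\rho_n$ be given by (3.5). The plans of section 3 depend only on $n,m_n$ and $K$, and have budget $m_n$. Their bandwidths are asymptotically optimal at every $f\in\mathcal F$ for which $R_n/\rho_n\to\infty$.

**Theorem 3:** Fix $0<\beta\le k$ and a type of plan, and suppose that $\liminf m_n/T_n=0$. For any plans of that type with budgets $m_n$, there is an $f\in\mathcal F_\beta$, not depending on $n$, such that

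$$\limsup_{n\to\infty}P_f[M(\hat h)>BR_n]\ge\tfrac12\qquad\text{for every }B<\infty.$$

This $f$ can be taken to lie in the Hölder class $C^\gamma(\mathbb R)$ for every $\gamma<\beta$, and to be at least $1/2$ on $[1/4,3/4]$.

Theorem 3 gives the necessity in theorem 1. For sufficiency, let $b_n=n^{-1/(2\beta+1)}$, so that $r_n=b_n^{2\beta}=1/(nb_n)$. Considering $h\le\epsilon b_n$ and $h>\epsilon b_n$ separately, and using (4.5), gives

$$R^*\ge c\min\{r_n/\epsilon,\ s_f(\epsilon b_n)\}\qquad\text{for every }\epsilon>0.$$

Hence $R^*/r_n\to\infty$ for $f\in\mathcal F_\beta$. Since $T_n=o(n)$, one may assume $m_n\le n$. The condition $\liminf m_n/T_n>0$ then says that $\rho_n=O(r_n)$, and theorem 2 applies.

In the same way, (4.6) gives a result with no smoothness condition at all.

**Corollary:** Define $T_n$ with $\beta=k$. Asymptotic optimality at every $f\in\mathcal F$ is attainable if $m_n/T_n\to\infty$, and is unattainable if $\liminf m_n/T_n=0$.

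## 6. REMARKS

**Remark 6.1:** Marron's restriction on smoothness comes from a drift term in his criterion, and disappears when the criterion is changed. Under a budget, a restriction of the same form applies to every criterion. The smoother $f$ is, the smaller are the features that can move its optimal bandwidth, and the more points are needed to exclude them. For his own exponent $\beta=k/2$, the randomized threshold is $n^{k/(k+1)}(\log n)^2$.

**Remark 6.2:** The setting differs from Marron's in several respects. The error is unweighted, the support of $f$ lies in a known interval, and (4.3) is assumed. More importantly, his selector also sees an unthinned training sample. With free access to such a sample, Stone's theorem makes validation points unnecessary, so every point used for selection is counted here. If the estimator is built from a second, independent sample of size $n$, then $M(\hat h)$ is exactly its conditional mean integrated square error.

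**Remark 6.3:** The randomized plan can be run with a single random function $q$, common to all observations. It keeps the Poisson points below a random graph $t\le t(x)$, where $t(x)\le n/2$. Take $q(x)=2t(x)/n$ and give each kept $X_j$ a time uniform on $[0,t(X_j)]$. Use only the indices up to an independent Poisson variable with mean $n/2$. Unless that variable exceeds $n$, this reproduces the required process at twice the cost.

**Remark 6.4:** The budget counts kept observations. Procedures that store summaries of deleted observations, such as bin counts, are outside the model, and no lower bound on their running time is claimed. The constants of section 3 were chosen to make the proofs simple. The corollary leaves open the case $m_n\asymp T_n$ for the whole of $\mathcal F$.

## 7. PROOF OF THEOREM 2

Work with the Poisson process of section 3. Stopping the sample at $n$ can only reduce the number of kept points.

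**Lemma 2:** The estimate (3.4) is unbiased for $s_f(h)-s_f(h')$, and

$$\operatorname{var}\hat\Delta\le CFrM^*(h).$$

The expected number of points kept for it is at most $C(\log n)^2/r$ under the randomized plan, and at most $C(\log n)/r$ under the sequential plan.

*Proof.* Put $u=D*f$ and $v=\Gamma f$. These are the difference and the sum of $f-K_h*f$ and $f-K_{h'}*f$. Therefore

$$s_f(h)-s_f(h')=\int uv,\qquad \|u\|^2+\|v\|^2=2s_f(h)+2s_f(h')\le Cs_f(h).$$

Define

$$a_i=\int_{I_i}uv,\quad d_i=\int_{I_i}u^2,\quad e_i=\int_{I_i}v^2,\quad p_i=\int_{J_i}f,\quad\sigma_i=\|D\|^2p_i.$$

Since $\|D\|^2\le C/h$,

$$a_i^2\le d_ie_i,\qquad\sigma_i\le CF,\qquad\sum_ip_i\le3,\qquad\sum_i\sigma_i\le C/h. \tag{7.1}$$

Cells with $p_i=0$ contribute nothing and are ignored.

*The scores.* For a batch of length $w$, the mean and variance formulas for Poisson sums give

$$E\hat u=u1_{I_i},\qquad E\|\hat u-u1_{I_i}\|^2\le\sigma_i/w. \tag{7.2}$$

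The operator $\Gamma$ is self-adjoint with norm at most $C$, and $\Gamma\hat u$ vanishes off $J_i$. Hence

$$E[Z\mid\hat u]=\int\hat uv,\qquad\operatorname{var}[Z\mid\hat u]=\frac1w\int(\Gamma\hat u)^2f\le\frac{CF\|\hat u\|^2}{w}.$$

Also $\operatorname{var}\int\hat uv=w^{-1}\int\{D*(v1_{I_i})\}^2f\le CFe_i/w$, because $\int|D|\le C$. It follows that

$$EZ=a_i,\qquad\operatorname{var}Z\le CF\Big(\frac{d_i+e_i}{w}+\frac{\sigma_i}{w^2}\Big). \tag{7.3}$$

*The tests.* Let $z=wd_i/\sigma_i$, $Q=w\|\hat u\|^2/\sigma_i$ and $\mu=EN=wp_i$. Condition (3.1) reads $Q>800N/\mu$, and (7.2) gives $EQ\le z+1$.

Suppose $z\le1$. An empty batch fails, so a success requires either $1\le N<\mu/40$ or $Q>20$. The first event is impossible if $\mu\le40$, and otherwise has probability at most $4/\mu\le1/10$ by Chebyshev's inequality. The second has probability at most $1/10$ by Markov's inequality. So a batch succeeds with probability at most $1/5$.

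If $S_j$ is the number of successes minus the number of failures in $j$ batches, then $P[S_j\ge0]\le E2^{S_j}\le(4/5)^j$. Consequently,

$$P[\text{test positive}]\le1/n,\qquad E[\text{number of batches examined}]\le5\qquad(z\le1). \tag{7.4}$$

For any $z>0$, a failure requires $Q\le z/4$ or $N/\mu\ge z/3200$. By (7.2) and Markov's inequality, its probability $p$ is at most $3204/z$. The walk $S_j$ ever reaches $-1$ with probability $\min\{1,p/(1-p)\}\le2p$. Thus, for an absolute constant $C_0$,

$$P[\text{test negative}]\le C_0/z. \tag{7.5}$$

*The variance.* For a given cell, $\ell_i$, $L_i$ and the vector of scores are independent. So $EV_i=a_i$, which proves unbiasedness, and

$$\operatorname{var}V_i=a_i^2E(2^{\ell_i}-1)+\sum_{l\le l^*}P[\ell_i=l]\,2^l\operatorname{var}Z_{il}. \tag{7.6}$$

Write $z_l=w_ld_i/\sigma_i=2^lz_0$. The first term of (7.6) vanishes if $d_i=0$. Otherwise apply (7.5) at level 0, and at pairs of consecutive levels, to get

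$$P[\ell_i>0]\le C_0/z_0,\qquad P[\ell_i>l]\le\min(1,2C_0^2/z_l^2)\quad(1\le l<l^*).$$

Since the $z_l$ form a geometric sequence,

$$E(2^{\ell_i}-1)=\frac1{z_0}\sum_{l<l^*}z_lP[\ell_i>l]\le\frac C{z_0}=\frac{Cr\sigma_i}{d_i}.$$

By (7.1), the first term of (7.6) is at most $CFre_i$.

For $l<l^*$, (7.3) gives

$$2^l\operatorname{var}Z_{il}\le CFr(d_i+e_i+\sigma_i/w_l).$$

If $z_l>1$, then $\sigma_i/w_l<d_i$. If $z_l\le1$, then $P[\ell_i=l]\le1/n$ by (7.4); moreover $\sum_l1/w_l\le2$. For the last level, (7.3) and (3.3) give $2^{l^*}\operatorname{var}Z_{il^*}\le CFr(d_i+e_i+\sigma_i/n)$. Altogether,

$$\operatorname{var}V_i\le CFr(d_i+e_i+\sigma_i/n).$$

The variables $V_i$ and $V_{i'}$ are independent when $|i-i'|\ge3$. Hence $\operatorname{var}\hat\Delta\le5\sum_i\operatorname{var}V_i\le CFrM^*(h)$.

*The cost.* A batch of length $w$ has mean size $wp_i$. By (3.3), the randomized plan keeps on average at most

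$$\sum_ip_i\Big\{\sum_{l<l^*}2^{-l}(\lambda+2)w_l+2^{-l^*}\frac n4\Big\}\le\frac{3(l^*+2)(\lambda+2)}r\le\frac{C(\log n)^2}r$$

points.

In the sequential plan, the decision to keep a batch is independent of its contents. Level $l<l^*$ is entered with probability $2^{-l}P[\ell_i\ge l]$. Given entry, the mean number of batches kept is at most 7 if $z_l\le1$, and at most $\lambda+2$ in any case. By (7.5),

$$\sum_{l<l^*:\,z_l>1}P[\ell_i\ge l]\le1+\sum_{l:\,z_l>1}\frac{2C_0}{z_l}\le C.$$

Including the last level, the expected cost is therefore at most $3\{7l^*+C(\lambda+2)\}/r\le C(\log n)/r$. ∎

Return to the theorem. Since $\sum\nu^{-2}<\infty$, lemma 2 shows that the budget is respected when $C_1$ is large.

Fix $f$ with $R^*/\rho_n\to\infty$. Then $\bar r\to0$ and $m_n\to\infty$, so the data run out with probability tending to 0. Put $\Delta_\nu=s_f(h_\nu)-s_f(h_{\nu+1})$. For all three plans,

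$$E(\hat\Delta_\nu-\Delta_\nu)^2\le CF\nu^2\bar r\,M^*(h_\nu). \tag{7.7}$$

For the randomized and sequential plans this is lemma 2. For the fixed plan, summing (7.3) gives the bound $CF\{s_f(h_\nu)/m+1/(m^2h_\nu)\}$, and $\rho=n/m^2\ge1/m$.

Let $\xi=\sum_\nu|\hat\Delta_\nu-\Delta_\nu|/M^*(h_\nu)$. Because $M^*(h_\nu)\ge\max(\|K\|^2\nu^6\bar r,\,R^*)$, (7.7) and dominated convergence give

$$E\xi\le CF^{1/2}\sum_{\nu\ge1}\min\{\nu^{-2},\ \nu(\bar r/R^*)^{1/2}\}\to0.$$

Let $\tilde h$ minimize $M^*$ on the grid. By (4.5), every grid point $h_\nu$ between $\hat h$ and $\tilde h$ has $M^*(h_\nu)\le C\{M^*(\hat h)+M^*(\tilde h)\}$. Only those points enter the difference $\hat M(\hat h)-\hat M(\tilde h)$, which is nonpositive. Hence

$$M^*(\hat h)-M^*(\tilde h)\le C\xi\{M^*(\hat h)+M^*(\tilde h)\},$$

and $M^*(\hat h)/M^*(\tilde h)\to1$ in probability.

It remains to compare the grid with all bandwidths. Given $\epsilon$, take $h$ from lemma 1(b). Then $h/h_1\le B\bar r/R^*\to0$, while $nh\ge\|K\|^2/\{(1+\epsilon)R^*\}\to\infty$. So $h_{\nu+1}<h\le h_\nu$ for a grid point $h_\nu$ with $\nu\to\infty$. In particular $h_\nu/h\to1$. Lemma 1(a) gives $\limsup M^*(\tilde h)/R^*\le(1+\epsilon)^2$, and theorem 2 follows. ∎

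## 8. PERTURBATIONS THAT A SMALL BUDGET CANNOT DETECT

Fix a nonzero, infinitely differentiable $\phi$ with compact support in $(0,1)$, such that $\psi=\phi^{(k)}$ has $|\psi|\le1$. A *train of width* $\delta$ is a finite linear combination of functions $\psi((x-x_i)/\delta)$, where the intervals $(x_i,x_i+\delta)$ are disjoint. Each term has integral zero.

**Lemma 3:** A train $g$ of width $\delta$ satisfies $s_g(h)\le C\min\{1,(h/\delta)^{2k}\}\|g\|^2$. If $G\in L^2$ and $\int Gg=\|g\|^2$, then $s_G(h)\ge c\|g\|^2$ for all $h\ge\delta$.

*Proof.* The first claim follows from (4.5) and $\|g^{(k)}\|=C\delta^{-k}\|g\|$. For the second, write $g=\delta^k\Phi^{(k)}$, where $\|\Phi\|=C\|g\|$. Then

$$\frac1{2\pi}\int\max(1,|\delta t|^{-2k})|\varphi_g(t)|^2dt\le\|g\|^2+\|\Phi\|^2.$$

The Cauchy–Schwarz inequality gives $(\int Gg)^2\le C\omega_G(\delta)\|g\|^2$. Now use (4.4). ∎

Let $P_f$ denote the law of $(W,O_1,\dots,O_n)$, and let TV denote total variation distance. Put $\epsilon_0=\min(\beta,1)/\{4(2\beta+1)\}$.

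**Lemma 4:** Fix $\alpha\ge1$ and $0<\epsilon\le\epsilon_0$. Consider plans of one type, along a sequence of $n$ on which $m_n/T_n\to0$. There are random trains $g$ of width $\delta=b_n/\alpha^2$, supported in $[1/2,3/4]$ and taking finitely many values, such that:

(a) all coefficients of $g$ are at most $\alpha^2r_n^{1/2}n^\epsilon$ in absolute value;

(b) $P[c\alpha^4r_n\le\|g\|^2\le C\alpha^4r_n]\to1$, with $c,C$ independent of $\alpha$ and $\epsilon$;

(c) $\mathrm{TV}(P_{f_0},E_gP_{f_0+g})\to0$, uniformly over the $f_0\in\mathcal F$ with $1/2\le f_0\le2$ on $[1/2,3/4]$.

*Proof.* Put $\zeta=\alpha^4r_n$. Place $N=\lfloor1/(4\delta)\rfloor$ disjoint cells $I_i=(x_i,x_i+\delta)$ in $[1/2,3/4]$, and set

$$g=\sum_i\theta_ig_i,\qquad g_i(x)=a\,\psi((x-x_i)/\delta).$$

For a fixed plan, take $a^2=\zeta$. Use independent random signs $\theta_i$ in the $\lceil N/2\rceil$ cells where $\sum_j\int_{I_i}q_j$ is smallest, and put $\theta_i=0$ elsewhere.

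For the other plans, let $H=\lfloor\epsilon\log n\rfloor$ and draw $l$ uniformly from $\{H+1,\dots,2H\}$. Put $\pi=e^{-l}$ and $a^2=\zeta/\pi$. Given $l$, let the $\theta_i$ be independent, equal to $1$ and to $-1$ with probability $\pi/2$ each, and otherwise 0.

Part (a) is immediate, and it shows that $a$ tends to zero at a polynomial rate. Assume from now on that $a\le1/4$. Part (b) follows from $\|g\|^2=a^2\delta\|\psi\|^2\sum\theta_i^2$ and the fact that $N\pi\ge Nn^{-2\epsilon}\to\infty$.

For (c), enlarge each record by revealing which cell, if any, contains a deleted observation. The plan does not use this information, and the distance can only increase. Write $E_0$ for expectation under $f_0$. Given $W$ and the past, the likelihood ratio of the $j$-th enlarged record is $1+\sum_i\theta_i\xi_{ij}$. Here $\xi_{ij}=0$ unless $X_j\in I_i$, and in that case

$$\xi_{ij}=\frac{g_i(X_j)}{f_0(X_j)}\quad(j\in A),\qquad\xi_{ij}=\frac{\int(1-q_j)g_i}{\int_{I_i}(1-q_j)f_0}\quad(j\notin A).$$

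Let $p_{ij}=\int_{I_i}q_jf_0$. Since $\int g_i=0$ and $|g_i|\le2af_0$,

$$\Big|\int(1-q_j)g_i\Big|\le2a\min\Big\{p_{ij},\ \int_{I_i}(1-q_j)f_0\Big\}.$$

Consequently, under $f_0$ the $\xi_{ij}$ are martingale differences in $j$, with

$$|\xi_{ij}|\le2a,\qquad c_{ij}:=E_0[\xi_{ij}^2\mid W,\text{past}]\le8a^2p_{ij}. \tag{8.1}$$

Define

$$t_i=8a^2\sum_jp_{ij},\qquad y_i=8\zeta\sum_jp_{ij},\qquad S=8\zeta m_n.$$

The budget gives $E_0\sum_iy_i\le S$. Below, KL denotes Kullback–Leibler divergence, and the standard inequalities $\mathrm{TV}^2\le\mathrm{KL}/2$ and $\mathrm{KL}\le\log(1+\chi^2)$ are used.

*Fixed plans.* The records are independent. If $\theta'$ is an independent copy of $\theta$, the usual second moment calculation gives

$$1+\chi^2=E\prod_j\Big(1+\sum_i\theta_i\theta_i'c_{ij}\Big)\le E\exp\Big(\sum_i\theta_i\theta_i'\sum_jc_{ij}\Big). \tag{8.2}$$

The budget, applied to the uniform density, gives $\sum_j\int q_j\le m_n$. So the chosen cells have $t_i\le32\zeta m_n/N$. Since $\log\cosh t\le t^2/2$,

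$$\log(1+\chi^2)\le C\zeta^2m_n^2/N=O(m_n^2r_n/n)\to0.$$

*Randomized plans.* Now $S=o(H^2)$ and $t_i=e^ly_i$. Given $W$, the $y_i$ are constants and the records are independent under each density. Call a cell *heavy* if $t_i>H/2$, and replace $\theta_i$ by 0 in all heavy cells. Given $W$, the probability that this changes $g$ is at most

$$\frac1H\sum_i\sum_le^{-l}\,1\{e^{-l}<2y_i/H\}\le\frac4{H^2}\sum_iy_i.$$

Apply (8.2) to the modified prior, given $W$ and $l$. Using $\cosh t-1\le te^t$ and $\pi\le e^{-H}$,

$$\log(1+\chi^2)\le\pi^2\sum_{i\text{ not heavy}}(\cosh t_i-1)\le e^{-H/2}\sum_iy_i.$$

After averaging over $W$ and $l$, the distance in (c) is at most

$$4S/H^2+(Se^{-H/2})^{1/2}\to0.$$

*Sequential plans.* Now $S=o(H)$, and again $t_i=e^ly_i$. Call cell $i$ *open* at step $j$ if $8a^2\sum_{j'\le j}p_{ij'}\le1$. This is determined before $X_j$ is drawn. Define a modified experiment in which $X_j$ is drawn from the density $f_0+\sum_{i\text{ open}}\theta_ig_i$.

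Let $\mathcal S=\{i:\theta_i\ne0\}$. The original and modified experiments can be coupled to agree unless the event

$$\mathcal E=\{t_i>1\text{ for some }i\in\mathcal S\}$$

occurs in the modified one. Let $Q_1$ be the joint law of $l,\mathcal S,W$ and the enlarged records in the modified experiment. Let $Q_0$ be their joint law when the data come from $f_0$, independently of $(l,\mathcal S)$. The distance in (c) is at most

$$Q_1(\mathcal E)+\mathrm{TV}(Q_0,Q_1)\le Q_0(\mathcal E)+2\,\mathrm{TV}(Q_0,Q_1). \tag{8.3}$$

Under $Q_0$ the $y_i$ are independent of $(l,\mathcal S)$. Hence

$$Q_0(\mathcal E)\le\frac1HE_0\sum_i\sum_le^{-l}\,1\{e^{-l}<y_i\}\le\frac{2S}H\to0.$$

For the remaining term put $\eta_{ij}=\xi_{ij}1\{i\text{ open at step }j\}$. At each step at most one $\eta_{ij}$ is nonzero, so averaging over the signs gives

$$\frac{dQ_1}{dQ_0}=\prod_{i\in\mathcal S}\Lambda_i,\qquad\Lambda_i=\frac12\prod_j(1+\eta_{ij})+\frac12\prod_j(1-\eta_{ij}).$$

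Fix $l$ and $i$, and let $U=\sum_j\eta_{ij}$. Use the inequalities $\log(1+x)\ge x-x^2/2-|x|^3$ for $|x|\le1/2$, and $\log\cosh x\ge x^2/2-x^4/12$ for all $x$. They give

$$-\log\Lambda_i\le\frac12\Big(\sum_j\eta_{ij}^2-U^2\Big)+\frac{U^4}{12}+\sum_j|\eta_{ij}|^3.$$

The first term has mean zero under $f_0$. The martingale form of Rosenthal's inequality (Burkholder (1973)) states that

$$E_0U^4\le C\,E_0\Big(\sum_jE_0[\eta_{ij}^2\mid W,\text{past}]\Big)^2+C\sum_jE_0\eta_{ij}^4 .$$

By (8.1) and the definition of an open cell, the sum of conditional variances is at most $\min(t_i,1)$. Therefore

$$E_0[-\log\Lambda_i]\le C\,E_0[\min(t_i,1)^2+at_i].$$

Given $l$, cell $i$ belongs to $\mathcal S$ with probability $e^{-l}$. Also

$$\sum_le^{-l}\min(e^ly,1)^2\le4y\qquad(y\ge0).$$

Thus, with $\bar a$ the bound in (a),

$$\mathrm{KL}(Q_0\|Q_1)\le CS/H+C\bar aS\to0.$$

Together with (8.3), this proves (c). ∎

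## 9. PROOF OF THEOREM 3

The perturbations of lemma 4 will be superposed at widely separated sample sizes. A single density is then extracted by Fatou's lemma, as is customary for individual lower bounds; compare Devroye (1983).

Fix a subsequence on which $m_n/T_n\to0$. Fix also an infinitely differentiable $f_*\in\mathcal F$ that equals 1 on $[1/4,3/4]$.

*The perturbations.* Independent random trains $g^{(1)},g^{(2)},\dots$ are chosen recursively, starting from $n_0=1$ and $p_0=0$. At stage $j$, put $\epsilon_j=\epsilon_0/j$ and choose $\alpha_j\ge j$ with

$$\alpha_j^{1/2}\ge\|\partial^kf_*\|+\sum_{i<j}\max\|\partial^kg^{(i)}\|. \tag{9.1}$$

Here $\partial^k$ is the $k$-th derivative, and each maximum is over finitely many possible values.

Take $g^{(j)}$ from lemma 4 with parameters $\alpha_j,\epsilon_j$ and a sample size $n_j>n_{j-1}$ in the subsequence. Write $\delta_j$ for its width and $\bar a_j$ for the bound in (a). Choose $n_j$ so large that the following all hold:

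- the exceptional probability in (b) and the distance in (c) are at most $2^{-j}$;
- $p_j:=\lceil\log_2(1/b_{n_j})\rceil$ exceeds $p_{j-1}$;
- $\bar a_j\le2^{-j-2}r_{n_{j-1}}^{1/2}$ and $\bar a_j\delta_j^{-\beta(1-1/j)}\le2^{-j}$.

The last requirement can be met because $\epsilon_0<\beta/(2\beta+1)$.

*A rough background.* If $\beta=k$, put $G=0$. If $\beta<k$, let $c_p^2=1+\#\{j:p_j\le p\}$. Then

$$c_p\to\infty,\qquad c_p^2\le1+p,\qquad c_p^2\le1+j+(p-p_j)_+\quad\text{for every }j.$$

For all integers $p\ge p_*$, choose disjoint subintervals of $[1/4,1/2]$ whose lengths are multiples of $2^{-p}$ and lie between $p^{-2}/2$ and $p^{-2}$. Fill the $p$-th interval with a train $G_p$ of width $2^{-p}$, having equal coefficients and $\|G_p\|=c_p2^{-p\beta}$. Its coefficients are at most $Cp^{3/2}2^{-p\beta}$. For large $p_*$, therefore, $G=\sum_pG_p$ has $|G|\le1/4$. Lemma 3 and $0<\beta<k$ give

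$$s_G(b_{n_j})^{1/2}\le C\sum_p\min\{1,2^{k(p-p_j)}\}\,c_p2^{-p\beta}\le C(jr_{n_j})^{1/2}. \tag{9.2}$$

*The random density.* Let $B_1,B_2,\dots$ be fair coins with values 0 and 1, independent of each other and of the trains. Put

$$f=f_*+G+\sum_jB_jg^{(j)},\qquad f_j=f-B_jg^{(j)}.$$

These are uniformly bounded densities, with values between $3/4$ and $5/4$ on $[1/4,3/4]$. A train of width $\delta\le1$ with coefficients at most $a$ has $C^\gamma$ norm $O(a\delta^{-\gamma})$. The bounds on the coefficients thus show that $f\in C^\gamma(\mathbb R)$ for every $\gamma<\beta$.

*Separation of the good bandwidths.* Fix a large $j$, take $n=n_j$, and abbreviate $\alpha_j,\delta_j,b_{n_j},r_{n_j}$ to $\alpha,\delta,b,r$. Note that $b^{2k}\le r$ and $\sum_{i>j}\|g^{(i)}\|\le r^{1/2}$. By (4.5), (9.1) and (9.2),

$$s_{f_j}(h)\le C\alpha r\qquad(h\le b). \tag{9.3}$$

If $B_j=0$, then

$$R^*\le M^*(b)\le C\alpha r,\qquad M^*(h)\ge\|K\|^2\alpha^2r\quad(h\le\delta). \tag{9.4}$$

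Suppose instead that $B_j=1$ and that $g^{(j)}$ satisfies the bounds in lemma 4(b). Lemma 3 and (9.3) give

$$s_f(\delta)^{1/2}\ge c\alpha^2r^{1/2}-C(\alpha r)^{1/2},\qquad s_f(\delta/\alpha)\le C(\alpha^{4-2k}+\alpha)r.$$

For large $j$, it follows by (4.5) that

$$R^*\le M^*(\delta/\alpha)\le C\alpha^3r,\qquad M^*(h)\ge s_f(h)\ge c\alpha^4r\quad(h\ge\delta). \tag{9.5}$$

*Membership in $\mathcal F_\beta$.* Let $\beta<k$. On the support of $G_p$ one has $f=1+G_p$, so $\int fG_p=\|G_p\|^2$. By lemma 3, $s_f(h)\ge c\,c_p^2h^{2\beta}$ for $2^{-p}\le h\le2^{1-p}$. Hence $f\in\mathcal F_\beta$.

Let $\beta=k$. By the Borel–Cantelli lemmas, almost surely (9.5) holds for infinitely many $j$. Taking $h=b_{n_j}$ there shows that $h^{-2k}\omega_f(h)$ is unbounded as $h\to0$. This function is nonincreasing in $h$, so it tends to infinity. Thus $f\in\mathcal F_k$ almost surely.

*Conclusion.* At sample size $n_j$, guess that $B_j=1$ exactly when $\hat h\le\delta_j$. The density $f_j$ is independent of $(B_j,g^{(j)})$. Conditioning on it and applying lemma 4(c) shows that the guess is wrong with probability at least $(1-2^{-j})/2$.

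By (9.4) and (9.5), a wrong guess implies $M^*(\hat h)\ge c\alpha_jR^*$, except on an event of probability at most $2^{-j}$. Therefore the quantities

$$\pi_j(f)=P_f[M^*(\hat h)\ge c\alpha_jR^*\text{ at sample size }n_j]$$

satisfy $\liminf_jE\pi_j(f)\ge1/2$. Fatou's lemma, applied to $1-\pi_j(f)$, gives $E\limsup_j\pi_j(f)\ge1/2$. So some realization $f\in\mathcal F_\beta$ has $\limsup_j\pi_j(f)\ge1/2$. Since $\alpha_j\to\infty$, this density has the properties stated in theorem 3. ∎
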